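# The Price of a Second Opinion:

Claude

*Autonomous unpublished manuscript*

## Learning One Decision Tree from Several Teachers

**Abstract**

A decision tree with $s$ leaves is easy to learn when each training example shows exactly the attributes that the tree tested. Greiner, Grove and Kogan, who proved this, also observed that the examples may come from several teachers with different but logically equivalent trees, provided the learner may return a DNF formula. We study what it costs to insist on a tree. Our lower bounds assume the randomized Exponential Time Hypothesis, and allow each teacher its own distribution of cases. For every fixed $m$ and $\eta>0$, no polynomial-time learner can always turn the examples of $m$ teachers into a tree with $s^{m-\eta}$ leaves and error $\frac1{2m}-\eta$, although each teacher's own tree makes no errors. When examples name their teachers this exponent is exact, as $2^{m-1}s^m$ leaves suffice. With $\log s$ teachers, finding any tree whose error is a constant below $1/2$ requires time $s^{\log s/(\log\log s)^{O(1)}}$. The lower bounds hold even if the learner also sees the omitted values and can ask membership queries.

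**Keywords:** blocked attributes, multiple teachers, decision trees, rule sets, proper learning, Exponential Time Hypothesis

# 1 Introduction

Two doctors work in different wards of a hospital. Each follows a decision tree with at most $s$ leaves, and writes down the tests performed on each patient, their results, and the diagnosis. The doctors order different tests, but they would reach the same diagnosis on every conceivable patient. The hospital now asks a student to read the files of both wards and draw up a single tree for general use.

This looks easy. Either doctor's tree would be a perfect answer, and each file is a rule that is valid for every patient it covers. However, the files show only those parts of a doctor's tree that are used in that doctor's ward. The student can build one tree for each ward and run both on every patient, but the result has about $s^2$ leaves. Can the student do better?

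The question comes from Greiner, Grove and Kogan [GGK97], who showed that the files of one teacher let a learner efficiently recover an accurate tree of size at most $s$. In their Section 3.2 they point out that files from several equivalent teachers can be pooled, with the caveat that the result is then a DNF formula and no longer a tree.

We show that this caveat reflects a computational barrier. Assume the randomized Exponential Time Hypothesis, and let the teachers see different populations of cases. Then an efficient learner cannot always get below $s^{2-\eta}$ leaves with two teachers, or below $s^{m-\eta}$ with any fixed number $m$, while keeping its error small. If the files are signed, a product construction attains the exponent $m$. With $\log s$ teachers, the problem is almost as hard as learning a tree with no relevance information, even though an accurate DNF formula can still be read off the data.

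Section 2 defines the model. Section 3 gives the product construction and states the lower bounds, including a tradeoff between size and accuracy. Section 4 builds the hard examples. The proofs appear in the Appendix.

**Motivation and Related Work:** Unlike a list of rules, a tree tells its user which test to perform next, and the difficulty of finding small trees has been studied at length [HJLT96, ABF+08]. From completely specified examples, Ehrenfeucht and Haussler [EH89] find an accurate tree over $n$ attributes in time $n^{O(\log s)}$. Koch, Strassle and Tan [KST23a] prove a lower bound of $n^{\tilde\Omega(\log\log s)}$ under the assumption we use, and Vardi [Var26] proves a nearly tight one under a cryptographic assumption. Both lower bounds also apply to learners that output DNF formulae. Their hard instances therefore cannot serve here, where finding a DNF formula is trivial.

The closest results concern learners with more information. Sieling [Sie08] shows that the smallest tree equivalent to a given tree is hard to approximate within any constant factor. For learners with membership queries, Koch, Strassle and Tan [KST23b, KST24] rule out a blow-up by any constant factor and, under a stronger assumption, by $2^{(\log s)^\alpha}$ for $\alpha<1$. These factors are $s^{o(1)}$. Our learners have membership queries as well as the teachers' paths, and the factor we exclude is $s^{m-1-\eta}$. Joshi *et al.* [JMSTV26] prove cryptographic hardness of learning from the chains of thought of several sources. There the difficulty is prediction itself, which in our setting remains easy.

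Several of our tools are borrowed. Cutting an assignment into blocks, with separate variables for each possible value of a block, appears in de Rezende's lower bound for automating tree-like resolution [dR21]; see also [CRGS26, Var26]. Hiding the positions at which a proof will be checked is a cryptographic idea [BMW98, HW15]. We analyze it with Patarin's method of comparing transcripts [Pat08], and we use a random exposure-resilient function [DSS01]. The contribution of our construction is to hide a small tree behind a short, explicit list of rules, and then to make those rules the paths of a few equivalent trees.

# 2 Framework

Instances are vectors $x\in\{0,1\}^n$, and labels are $T$ and $F$. Each internal node of a decision tree tests one attribute. The size $|d|$ of a tree $d$ is its number of leaves, and $\mathcal{DT}_{n,s}$ is the set of trees of size at most $s$. As in [GGK97], the blocked instance $\beta_d(x)$ retains the values tested on the path of $x$ through $d$ and hides all others. We identify it with the term (conjunction of literals) formed by the retained values. A *rule* is a term together with a label.

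**Model of "Several Teachers":**

**Definition 1** *An* $m$-teacher source of size $s$ *consists of trees $d_1,\dots,d_m\in\mathcal{DT}_{n,s}$ that compute the same function $\varphi$ on all of $\{0,1\}^n$, and a distribution on pairs $(j,x)\in\{1,\dots,m\}\times\{0,1\}^n$. Drawing $(j,x)$ produces the* record *$\langle\beta_{d_j}(x),\varphi(x)\rangle$. A* signed record *also includes $j$.*

The teacher $j$ and the instance $x$ need not be independent. This is what lets the wards in our example have different patients.

A record gives the correct label to every instance that satisfies its term. In particular, two records with opposite labels must give opposite values to some attribute.

**Performance Criterion:** The learner knows $n$, $s$ and $m$, draws independent examples, and must write out a decision tree $t$. Its error is $\Pr[t(x)\ne\varphi(x)]$ for a complete instance $x$ drawn from the source.

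Our algorithms use only signed records. Our lower bounds apply to a stronger, *fully informed* learner. It receives the complete instance $x$ along with each signed record, and may ask for the value of $\varphi$ at any point. The lower bounds thus also cover the unsigned records of [GGK97].

**Complexity Assumption:** The randomized Exponential Time Hypothesis (rETH) says that, for some $\alpha>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\alpha v})$ with error probability at most $1/3$.

We use it in the following form. Let $\Gamma=\{0,1\}^3$. A *constraint system of degree $D$* has two disjoint sets of *items*, left and right, that take values in $\Gamma$. It has a list of $M$ constraints, where $M$ is a power of two. Each constraint is a relation between one left item and one right item, and each item occurs in between $1$ and $D$ constraints. The system is *$\gamma$-far* if every assignment violates at least $\gamma M$ constraints.

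**Fact.** *Assume rETH. There are positive constants $\gamma,D,c_0$ such that no randomized algorithm running in time $2^{M/(\log M)^{c_0}}$ distinguishes satisfiable systems of degree $D$ from $\gamma$-far ones with error probability at most $1/3$.*

This combines three published results. By sparsification [IPZ01], rETH excludes time $2^{o(v)}$ for formulae with $v$ clauses. The quasilinear PCP theorem [BS08, Din07] maps such a formula, in polynomial time, to a 3-CNF formula with $v(\log v)^{O(1)}$ clauses. The new formula is satisfiable if the original is, and otherwise every assignment violates a constant fraction of its clauses. The reduction of [PY91] then bounds the occurrences of each variable, changing the size and the gap by constant factors.

To obtain a constraint system, take the clauses as left items and the variables as right items. For each occurrence of a variable in a clause, require that the clause's three bits satisfy it and agree with the first bit of the variable's value. Finally, duplicate some constraints to make $M$ a power of two.

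**Notation:** We fix these constants, write $\log$ for $\log_2$, and put

$$c=c_0+9,\qquad Q(s)=s^{\log s/(\log\log s)^{c}}.$$

The letter $U$ denotes the uniform distribution on the attributes under discussion.

# 3 Merging the Teachers' Trees

Subsection 3.1 shows what can be achieved by running one tree for each teacher. Subsection 3.2 shows that, for a fixed number of teachers, efficient learners can do essentially no better.

## 3.1 The Product Construction

The procedure LOCATE in Figure 1 is a variant of the BUILD-DT algorithm of [GGK97]. It builds a tree that finds, among one teacher's records, the only one that an instance could satisfy. MERGE runs these trees in succession and then settles any disagreement among the records they propose.

```
Algorithm LOCATE( S: nonempty set of distinct records of one teacher )
  If S contains a single record, Return a leaf that names it
  Choose an attribute that is unblocked in every record of S
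     and takes both values in S
  Split S into S0 and S1 according to this attribute
  Return a node testing it, with subtrees LOCATE(S0) and LOCATE(S1)
End LOCATE

Algorithm MERGE( sample of signed records )
  For each teacher j in the sample
     Let t_j = LOCATE( distinct records signed by j )
  Return the tree that, on an instance x,
     runs every t_j, obtaining one candidate record from each;
     while two candidates have opposite labels, tests an attribute
        on which they conflict and discards the one x contradicts;
     answers with the common label of the remaining candidates
End MERGE
```

Figure 1: Merging the records of several teachers

A learner that cannot afford the whole product can consult only $\ell$ of the teachers, and answer with a default label when none of their records applies.

**Theorem 1** *Given signed records from an $m$-teacher source of size $s$, and $\epsilon,\delta\in(0,1)$, a learner can produce either of the following with probability at least $1-\delta$:*

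1. *a tree with at most $2^{m-1}s^m$ leaves and error at most $\epsilon$;*
2. *for any chosen integer $0\le\ell\le m$, a tree with at most $((n+1)s)^\ell$ leaves and error at most $\frac12(1-\frac\ell m)+\epsilon$.*

*The running time is polynomial in $n,m,s,1/\epsilon,\ln(1/\delta)$ and the stated bound on the number of leaves.*

## 3.2 The Product Cannot Be Avoided

The data contain enough information to do much better. Some tree of size $s$ agrees with all the observed rules wherever they apply, and any such tree errs only on cases whose records have not been seen. If P = NP, one could find such a tree in polynomial time. A complexity assumption is therefore needed in our main result.

**Theorem 2** *Assume rETH, and fix integers $0\le\ell<m$ and a constant $\eta>0$. No fully informed learner running in time $Q(s)$ can, for all large $s$ and all $m$-teacher sources of size $s$, return with probability at least $2/3$ a tree with*

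$$\text{at most } s^{\ell+1-\eta}\text{ leaves}\qquad\text{and}\qquad\text{error at most }\ \frac12\Big(1-\frac\ell m\Big)-\eta .$$

*This holds even if $n\le s^\eta$ and the target has a tree with at most $s^\eta$ leaves.*

Taking $\ell=m-1$ shows that the exponent $m$ in Theorem 1 is optimal. Since $n$ can be an arbitrarily small power of $s$, allowing an extra factor $\mathrm{poly}(n)$ in the size does not help.

The two theorems also show that accuracy improves in steps. Suppose there are three teachers who sign their records, $n=s^{o(1)}$, and the learner may use $s^\alpha$ leaves. Under rETH, the best error that a polynomial-time learner can guarantee is as follows, up to an arbitrarily small constant.

| Exponent | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|---|
| Error | $1/2$ | $1/3$ | $1/6$ | $0$ |

When the number of teachers grows, we need no separate restriction on the size of the hypothesis.

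**Theorem 3** *Assume rETH, and fix $\eta>0$. No fully informed learner running in time $Q(s)$ can, for all large $s$ and all sources of size $s$ with at most $\log s$ teachers and $n\le s^\eta$, return with probability at least $2/3$ a tree of error at most $\frac12-\eta$.*

A fully informed learner could ignore the records and run the algorithm of [EH89], which here takes time $s^{O(\log s)}$. So in the worst case, the paths of $\log s$ teachers save at most a factor $(\log\log s)^{O(1)}$ in the exponent.

# 4 Constructing the Hard Sources

A reduction must generate the teachers' records without knowing their trees, since any one of those trees would solve the learning problem. We arrange this in two stages. Subsection 4.1 builds an explicit list of rules that admits a small tree if a constraint system is satisfiable, and admits none if it is $\gamma$-far. Subsection 4.2 builds teachers who need that small tree only on cases they never see.

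Throughout, $\Psi$ is a system of degree $D$ with $M=2^L$ constraints, and $M$ is sufficiently large.

## 4.1 Rules That Hide a Small Tree

Each rule will perform a secret spot check of an assignment to $\Psi$. A tree presents an assignment row by row, through its choice of which attributes to test, and obtains a short tag for each row. It then uses the tags as an address. If the assignment passes the check, that address holds the name of the rule.

The difficulty is to keep the list of rules short. A rule has a name of only about $\sqrt M$ bits, yet must look random to a tree that makes $M$ tests. This is possible because the rule fixes tags only for the few rows that it checks. All other tags are blocked, so they can be independent random values.

**Parameters:** Put $k=\lceil\sqrt{2M}\rceil$, and place the items of $\Psi$ in distinct cells of a $k\times k$ array. An assignment to one row is a vector $v\in\Gamma^k$. Let $\tau=\lceil2L/\gamma\rceil$, so that

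$$(1-\gamma)^\tau\le M^{-2}.\tag{1}$$

A *probe* is a pair $p\in\{1,\dots,\tau\}\times\{1,2\}$. Let $\mathbb F$ be the field with $M^3$ elements, represented as $\mathbb F_2^{3L}$. A *tag* is a pair $(\rho,\sigma)\in\mathbb F\times\Gamma$, and $\rho$ is its *nonce*. A *table* $a$ lists one tag $a_{p,i}$ for every probe $p$ and row $i$.

**Attributes:** The attributes are divided into groups called *registers*, of two kinds.

- For every probe $p$, row $i$ and vector $v\in\Gamma^k$, the *row register* $A[p,i,v]$ holds a tag.
- For every table $a$, the *final register* $B[a]$ holds $w$ bits, where $w$ is the length of the seeds defined next.

**Seeds:** A seed $e\in\{0,1\}^w$ consists of:

- a label $b(e)\in\{T,F\}$;
- a sequence $C=(C_1,\dots,C_\tau)$ of constraints of $\Psi$, given by their indices;
- an $\mathbb F_2$-linear map $H:\Gamma^k\to\mathbb F$;
- for every probe $p$, two polynomials $G_p,K_p$ over $\mathbb F$ of degree at most $kL$.

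Thus

$$w=1+\tau L+9kL+12\tau L(kL+1)=\Theta(\sqrt M\,L^3),$$

and the components of a uniform seed are uniform and independent.

Probe $(u,1)$ points to the left item of $C_u$, and probe $(u,2)$ to its right item. We write $\mathrm{row}(p)$ and $\mathrm{col}(p)$ for the position of the item to which $p$ points. Let $\kappa_p(\rho)\in\Gamma$ be the first three bits of $K_p(\rho)$, and define

$$\mathrm{enc}_p(v)=\big(\rho,\ v_{\mathrm{col}(p)}\oplus\kappa_p(\rho)\big)\ \text{ where }\rho=G_p(Hv),\qquad \mathrm{dec}_p(\rho,\sigma)=\sigma\oplus\kappa_p(\rho).$$

Then $\mathrm{dec}_p(\mathrm{enc}_p(v))=v_{\mathrm{col}(p)}$.

Given a table $a$, probe $p$ *decodes* the value $\mathrm{dec}_p(a_{p,\mathrm{row}(p)})$. The seed *accepts* $a$ if, for every $u$, the values decoded by $(u,1)$ and $(u,2)$ satisfy $C_u$.

**Rules:** The rule of seed $e$ has label $b(e)$. Its term $R_e$ requires that

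$$A[p,\mathrm{row}(p),v]=\mathrm{enc}_p(v)\ \text{ for all }p\text{ and }v,\qquad B[a]=e\ \text{ for all }a\text{ that }e\text{ accepts}.$$

It leaves every other register free. For a label $b$, let $\mu_b$ be the distribution obtained by choosing a uniform seed with $b(e)=b$, and then a uniform instance satisfying $R_e$.

**Proposition 4** *The rules use $n_0<2^w$ attributes and can be listed in time $2^{O(w)}$.*

1. *If $\Psi$ is satisfiable, there is a tree of depth at most $2w$, with seeds at its leaves, that outputs $e$ on every instance satisfying $R_e$, for every $e$. In particular, no instance satisfies two of the terms.*
2. *If $\Psi$ is $\gamma$-far, then for both labels $b$ and every set $E$ of instances recognized by a tree of depth at most $M$,*
$$\mu_b(E)\ \ge\ U(E)-\zeta,\qquad\text{where }\ \zeta=\frac DL+\frac2M .$$

## 4.2 Sharing the Rules among the Teachers

We now give each teacher a private panel of screening tests. On that teacher's own cases, the panel identifies the applicable rule. Reading a panel uses up nearly the whole size allowance $s$, and a panel is uninformative until almost all of it has been read. A tree with noticeably fewer than $s^{\ell+1}$ leaves can therefore profit from only $\ell$ panels on a typical path.

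Put

$$\lambda=Lw,\qquad s=2^{(L+4)w},$$

and let $1\le m\le\log s$. An instance is now $x=(y^1,\dots,y^m,z)$, where each *panel* $y^j$ has $\lambda$ attributes and $z$ consists of the registers above. The target is

$$\varphi(x)=\bigvee_{e:\ b(e)=T}R_e(z).$$

Choose a uniformly random function $h:\{0,1\}^\lambda\to\{0,1\}^w$, once and for all. Each example is then generated as follows.

1. Choose the teacher $j$ and all the panels uniformly and independently.
2. Set $e=h(y^j)$, and choose $z$ uniformly among the instances satisfying $R_e$.
3. Output $j$, the instance $x$, and a record with label $b=b(e)$ whose term consists of the values of $y^j$ and the literals of $R_e$.

Writing down $h$, generating an example, and evaluating $\varphi$ each take time $\mathrm{poly}(s)$. None of them requires a solution of $\Psi$.

**Proposition 5** *This construction has $n\le s^{2/L}$ attributes.*

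1. *If $\Psi$ is satisfiable then, for every $h$, the examples are exactly those of an $m$-teacher source of size $s$ with target $\varphi$. Moreover, $\varphi$ has a tree with at most $s^{3/L}$ leaves.*
2. *If $\Psi$ is $\gamma$-far, the following holds with probability $1-o(1)$ over $h$. For every integer $0\le\ell<m$ with $(\ell+1)\log s\le M$, every tree $t$ with at most $s^{(\ell+1)(1-7/L)}$ leaves satisfies*
$$\Pr[t(x)\ne b]\ \ge\ \frac12\Big(1-\frac\ell m\Big)-\frac{D+2}{L}.$$

The panels do not affect the value of $\varphi$. They only help a teacher reach that value, which the decision-tree model of [GGK97] permits.

# 5 Conclusion

The records of one teacher reveal both valid rules and a way to arrange them in a tree. Pooling the records of equivalent teachers keeps the rules valid, but can make any small arrangement hard to find. Under rETH, for a fixed number $m$ of teachers with their own caseloads and signed records, the optimal exponent of the size of an efficiently learnable tree is $m$. With $\log s$ teachers, nearly all of the computational advantage is lost for a learner that must output a tree.

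Two questions remain, both about unsigned records. Our lower bounds apply to them but MERGE does not, and we do not know whether a fixed number of anonymous teachers always permits polynomial-time learning by trees. Also, our hard sources make the teacher depend on the instance. For signed records this is necessary, since otherwise the learner could use only the busiest teacher's files. The case of anonymous teachers chosen independently of the instance is open.

# A Proofs

**Proof of Theorem 1:** Take two or more distinct records of teacher $j$, and consider the last node of $d_j$ shared by all their paths. Its attribute occurs in every one of these records and takes both values. So LOCATE can always make its choice. The tree $t_j$ has one leaf per record, hence at most $s$ leaves. An instance that satisfies one of the records reaches the leaf naming that record.

There are at most $ms$ possible signed records. A sample of size $\lceil\frac{2ms}\epsilon\ln\frac{2ms}\delta\rceil$ contains, with probability at least $1-\delta/2$, each one whose probability is at least $\epsilon/(2ms)$. In that event the unseen signed records have total probability at most $\epsilon/2$.

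For Part 1, running all the $t_j$ gives at most $s^m$ outcomes. Each further test discards a candidate and leaves at least one, so there are at most $m-1$ such tests. If the signed record of $(j,x)$ is in the sample, it is a candidate on $x$ and is never discarded. The answer is then $\varphi(x)$.

For Part 2, let $J$ be a set of $\ell$ teachers and $b$ a label, and put
$$r(J,b)=\Pr[j\notin J\text{ and }\varphi(x)\ne b].$$
The average of $r(J,b)$ over all choices is $\frac12(1-\ell/m)$. By Hoeffding's inequality, $O((m+\ln(1/\delta))/\epsilon^2)$ records suffice to estimate all these values within $\epsilon/4$, with probability at least $1-\delta/2$. Choose the pair with the smallest estimate, which can be found by sorting the teachers once for each label. Then $r(J,b)\le\frac12(1-\ell/m)+\epsilon/2$.

The hypothesis considers in turn each teacher in $J$ who appears in the sample. It runs $t_j$ and tests the literals of the proposed record one at a time. If all hold, it answers with that record's label, and otherwise it moves on at the first failure. If no record is confirmed, it answers $b$. Each teacher multiplies the size by at most $(n+1)s$.

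A confirmed record always gives the right label. So an error requires either an unseen signed record, or $j\notin J$ and $\varphi(x)\ne b$. ∎

We prove the two propositions next, and derive the lower bounds from them.

**Proof of Proposition 4:** A table has $w_0=2\tau k(3L+3)=\Theta(kL^2)$ bits. The number of attributes is $n_0=w_08^k+w2^{w_0}$. As $w=\Theta(kL^3)$, we have $w_0\le w$ and $n_0<2^w$ for large $M$. The rules can be listed directly from their definition in time $2^{O(w)}$.

*Part 1.* Let $v^1,\dots,v^k$ be the rows of a satisfying assignment, with unused cells filled arbitrarily. The tree reads $a_{p,i}=A[p,i,v^i]$ for all $p$ and $i$, and then reads and outputs $B[a]$. Its depth is $w_0+w$. On an instance satisfying $R_e$, each probe of $e$ decodes the value of its item in the satisfying assignment. Hence $e$ accepts $a$, and $B[a]=e$.

*Part 2.* Simulate the tree for $E$ by a procedure that reads an entire register whenever the tree first tests one of its attributes. A *transcript* $\omega$ lists the at most $M$ registers read in a run, with their contents. It determines membership in $E$, and an instance produces $\omega$ exactly when it agrees with these contents.

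Call $\omega$ *clean* if its row registers have pairwise distinct nonces. Under $U$, each newly read register is uniform and independent of the earlier ones. The transcript therefore fails to be clean with probability at most $\binom M2/M^3\le1/(2M)$. We will show that every clean transcript satisfies

$$\mu_b(\omega)\ \ge\ \Big(1-\frac DL-\frac3{2M}\Big)\,U(\omega).\tag{2}$$

Summing (2) over the clean transcripts in $E$ then proves Part 2. From now on $\omega$ is a fixed clean transcript, and the seed is random.

*Step 1: few registers of $\omega$ are fixed by the rule.* Let $N_{p,i}$ count the registers $A[p,i,\cdot]$ in $\omega$. Call the pair $(C,H)$ *good* if $N_{p,\mathrm{row}(p)}\le kL$ for every $p$, and $H$ is injective on the set of vectors $v$ that index row registers of $\omega$.

A row contains at most $k$ items, each in at most $D$ constraints. So $\Pr[\mathrm{row}(p)=i]\le kD/M$, and

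$$\mathbb E\sum_pN_{p,\mathrm{row}(p)}\ \le\ \frac{kD}M\sum_{p,i}N_{p,i}\ \le\ kD .$$

By Markov's inequality, the first condition fails with probability at most $D/L$. Two distinct vectors collide under $H$ with probability $M^{-3}$, so the second fails with probability at most $1/(2M)$. Thus

$$\Pr[(C,H)\text{ is good}]\ \ge\ 1-\frac DL-\frac1{2M}.\tag{3}$$

*Step 2: the row registers look uniform.* Fix a good pair $(C,H)$. Let $\mathcal A$ be the event that the instance agrees with all the row registers of $\omega$. The registers $A[p,i,v]$ with $i\ne\mathrm{row}(p)$ are free, and so are uniform and independent of everything else. A register $A[p,\mathrm{row}(p),v]$ has the content $(\rho,\sigma')$ listed in $\omega$ exactly when

$$G_p(Hv)=\rho\qquad\text{and}\qquad\kappa_p(\rho)=\sigma'\oplus v_{\mathrm{col}(p)}.\tag{4}$$

For each $p$ there are at most $kL$ such registers. Their points $Hv$ are distinct because $(C,H)$ is good, and their nonces are distinct because $\omega$ is clean. A random polynomial of degree at most $kL$ takes independent uniform values at any $kL+1$ distinct points. Hence $\Pr[\mathcal A\mid C,H]=U(\mathcal A)$.

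Moreover, given $\mathcal A$, the polynomials $K_p$ remain independent of one another. The value of $\kappa_p$ at any one point not constrained by (4) remains uniform.

*Step 3: the final registers are probably free.* Let $B[a]$ be a final register of $\omega$. For each probe $p$, we define a random assignment $\xi^p$ to the array, using only $\omega$ and $a$. To fill row $i$, write $a_{p,i}=(\rho,\sigma)$.

- Suppose $\omega$ has a register $A[p,i,v]$ with content $(\rho,\sigma')$, for some $v$ and $\sigma'$. It is unique, as $\omega$ is clean. Row $i$ is then $v$, with $\sigma\oplus\sigma'$ added to every entry.
- Otherwise, row $i$ is uniform and independent of all other choices.

Let $\alpha_a(C)$ be the probability that every $C_u$ is satisfied when its left item is read from $\xi^{(u,1)}$ and its right item from $\xi^{(u,2)}$.

Condition on a good $(C,H)$ and on $\mathcal A$. If $\mathrm{row}(p)$ falls under the first case, (4) shows that $p$ decodes $\sigma\oplus\sigma'\oplus v_{\mathrm{col}(p)}$. In the second case, Step 2 shows that $p$ decodes a uniform value, independently of the other probes. So the conditional probability that the seed accepts $a$ is exactly $\alpha_a(C)$.

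We bound the average of $\alpha_a(C)$ over all $C$, good or not. Fix the assignments $\xi^p$, whose distribution does not depend on $C$. The left and right items are disjoint, so for each $u$ the left part of $\xi^{(u,1)}$ and the right part of $\xi^{(u,2)}$ form a single assignment to $\Psi$. It satisfies the random constraint $C_u$ with probability at most $1-\gamma$. The $C_u$ are independent, so (1) gives

$$\mathbb E_C\,\alpha_a(C)\ \le\ M^{-2}.\tag{5}$$

*Step 4: combining the estimates.* If the seed accepts none of the tables that index final registers of $\omega$, all these registers are free. They then agree with $\omega$ with the same probability as under $U$. Therefore

$$\frac{\mu_b(\omega)}{U(\omega)}\ \ge\ \mathbb E_{C,H}\Big[\mathbf 1_{\text{good}}\Big(1-\sum_a\alpha_a(C)\Big)\Big]\ \ge\ \Pr[\text{good}]-\sum_a\mathbb E_C\,\alpha_a(C),$$

where $a$ ranges over those at most $M$ tables. Now (3) and (5) give (2). ∎

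**Proof of Proposition 5:** For large $M$ we have $n=n_0+m\lambda\le2^{2w}\le s^{2/L}$.

*Part 1.* Define a tree $d^*$ as follows. Run the tree of Proposition 4(1) to obtain a seed $e$. If $b(e)=F$, answer $F$. Otherwise test the literals of $R_e$ one at a time, answering $F$ at the first failure and $T$ if all hold. This tree answers $T$ exactly on the instances that satisfy a positive rule, so it computes $\varphi$. Its size is at most $2^{2w}(n_0+1)\le2^{3w}\le s^{3/L}$.

Teacher $j$ reads all of $y^j$, sets $e=h(y^j)$, and tests the literals of $R_e$ one at a time. If all hold, it answers $b(e)$. This equals $\varphi(x)$, because no instance satisfies two of the terms. At the first failure it switches to $d^*$, skipping tests already made. So each teacher computes $\varphi$ on every instance, with at most

$$2^\lambda(n_0+1)\,2^{3w}\ \le\ s$$

leaves. On the examples assigned to teacher $j$, no literal of $R_e$ fails. The path followed is therefore exactly the generated record.

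*Part 2.* Call $h$ *balanced* if, for every subcube $Y\subseteq\{0,1\}^\lambda$ with at least $2w$ free coordinates and every seed $e$,

$$|Y\cap h^{-1}(e)|\ \ge\ (1-1/L)\,2^{-w}|Y|.$$

The left side is binomial with mean $2^{-w}|Y|\ge2^w$. By the Chernoff bound and a union bound, $h$ fails to be balanced with probability at most $3^\lambda2^w\exp(-2^w/(2L^2))=o(1)$. Fix a balanced $h$.

Put $W=(\ell+1)(L-2)w$, and note that $W\le(\ell+1)\log s\le M$. Since $2^W\ge s^{(\ell+1)(1-6/L)}$ and $s^{1/L}\ge L$, the tree $t$ has at most $2^W/L$ leaves. We may assume that it never repeats a test along a path. Its leaves of depth greater than $W$ then have total probability at most $1/L$ under $U$.

Let $\Lambda_j$ be the set of leaves of depth at most $W$ whose paths test at most $(L-2)w$ attributes of panel $j$. A leaf of depth at most $W$ can exceed this limit for at most $\ell$ panels. Hence

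$$\frac1m\sum_{j=1}^mU(\Lambda_j)\ \ge\ \Big(1-\frac\ell m\Big)\Big(1-\frac1L\Big).\tag{6}$$

Fix $j$ and a leaf $\pi\in\Lambda_j$. Split its path into a condition $\pi_y$ on the panels and a condition $\pi_z$ on the registers. The condition $\pi_y$ leaves at least $2w$ coordinates of $y^j$ free. For either label $b'$, balance therefore gives

$$\begin{aligned}
\Pr[x\text{ reaches }\pi,\ b=b'\mid j]
&=\sum_{e:\,b(e)=b'}\Pr[\pi_y\text{ holds},\ h(y^j)=e]\cdot U(\pi_z\mid R_e)\\
&\ge\ \frac12\Big(1-\frac1L\Big)\,U(\pi_y)\,\mu_{b'}(\pi_z).
\end{aligned}\tag{7}$$

Let $\Lambda_{j,b'}$ consist of the leaves in $\Lambda_j$ whose label differs from $b'$. Once the panels are fixed, whether $x$ reaches $\Lambda_{j,b'}$ is decided by a tree of depth at most $W\le M$ in $z$. Applying Proposition 4(2) and averaging over uniform panels, we get

$$\sum_{\pi\in\Lambda_{j,b'}}U(\pi_y)\,\mu_{b'}(\pi_z)\ \ge\ U(\Lambda_{j,b'})-\zeta .$$

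The sets $\Lambda_{j,T}$ and $\Lambda_{j,F}$ partition $\Lambda_j$. Summing (7) over both yields

$$\Pr[t(x)\ne b\mid j]\ \ge\ \frac12\Big(1-\frac1L\Big)U(\Lambda_j)-\zeta .$$

Averaging over $j$ and using (6), the error is at least $\frac12(1-\frac\ell m)-\frac1L-\zeta$. Finally, $\frac1L+\zeta\le\frac{D+2}L$. ∎

**Proof of Theorem 2:** Suppose such a learner exists, and put $\theta=\frac12(1-\ell/m)$. Given $\Psi$, carry out the construction of Section 4. Run the learner on the generated examples for at most $Q(s)$ steps, answering its queries by evaluating $\varphi$. Reject unless it returns a tree with at most $s^{\ell+1-\eta}$ leaves.

If it does, use $O(1/\eta^2)$ fresh examples to estimate $\Pr[t(x)\ne b]$ within $\eta/8$, with probability at least $0.99$. Accept if the estimate is at most $\theta-\eta/2$.

If $\Psi$ is satisfiable and $M$ is large, Proposition 5(1) shows that the learner faces a source meeting all the conditions of the theorem. We then accept with probability at least $0.99\cdot\frac23$.

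Suppose instead that $\Psi$ is $\gamma$-far. We have

$$\log s=\Theta(\sqrt M\,L^4),\qquad\log\log s=\Theta(L).\tag{8}$$

So for large $M$, both $(\ell+1)\log s\le M$ and $\ell+1-\eta\le(\ell+1)(1-7/L)$ hold. By Proposition 5(2), with probability $1-o(1)$ every tree of the permitted size has error at least $\theta-\eta/4$. We then accept with probability at most $0.01+o(1)$, however the learner behaves.

A constant number of repetitions separates the two cases with error probability below $1/3$. By (8) and the choice $c=c_0+9$, the total running time is

$$\mathrm{poly}(s,Q(s))=2^{O(ML^{8-c})}=2^{O(M/L^{c_0+1})}.$$

This contradicts the Fact of Section 2. ∎

**Proof of Theorem 3:** Use the same construction with

$$m=\log s,\qquad\ell=\Big\lceil\frac{2\log s}{(\log\log s)^c}\Big\rceil .$$

The value of $s$ does not depend on $m$, so this is well defined. By (8), $(\ell+1)\log s=O(ML^{8-c})\le M$ for large $M$. Also $\ell/m\to0$.

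A tree written out in time $Q(s)$ has at most $Q(s)\le s^{\ell/2}\le s^{(\ell+1)(1-7/L)}$ leaves. If $\Psi$ is $\gamma$-far, Proposition 5(2) shows that, with probability $1-o(1)$, every such tree has error at least $\frac12-o(1)$. If $\Psi$ is satisfiable, the supposed learner achieves error $\frac12-\eta$ with probability at least $2/3$. The test in the previous proof, with $\theta=\frac12$ and size limit $Q(s)$, distinguishes these cases within the same time bound. This again contradicts the Fact. ∎

# References

[ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

[BMW98] I. Biehl, B. Meyer, and S. Wetzel. Ensuring the integrity of agent-based computations by short proofs. In *Mobile Agents*, 1998.

[BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

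[CRGS26] B. Cavalar, S. F. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[dR21] S. F. de Rezende. Automating tree-like resolution in time $n^{o(\log n/\log\log n)}$ is ETH-hard. In *Proc. LAGOS*, 2021.

[DSS01] Y. Dodis, A. Sahai, and A. Smith. On perfect and adaptive security in exposure-resilient cryptography. In *Proc. EUROCRYPT*, 2001.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82:231–246, 1989.

[GGK97] R. Greiner, A. J. Grove, and A. Kogan. Knowing what doesn't matter: Exploiting the omission of irrelevant data. *Artificial Intelligence*, 1997.

[HJLT96] T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower bounds on learning decision lists and trees. *Information and Computation*, 126(2), 1996.

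[HW15] P. Hubáček and D. Wichs. On the communication complexity of secure function evaluation with long output. In *Proc. ITCS*, 2015.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[JMSTV26] N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to think from multiple thinkers. 2026.

[KST23a] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *Proc. SODA*, 2023.

[KST23b] C. Koch, C. Strassle, and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. In *Proc. FOCS*, 2023.

[KST24] C. Koch, C. Strassle, and L.-Y. Tan. Superconstant inapproximability of decision tree learning. In *Proc. COLT*, 2024.

[Pat08] J. Patarin. The "coefficients H" technique. In *Selected Areas in Cryptography*, 2008.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

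[Sie08] D. Sieling. Minimization of decision trees is hard to approximate. *J. Comput. Syst. Sci.*, 74(3), 2008.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
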